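# LAGUERRE DECONVOLUTION WITH UNKNOWN NOISE AND A KNOWN VALUE AT A SINGLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y=X+V$, where $X$ and $V$ are independent and nonnegative. The law of $V$ is an unknown member of a smooth family with zero-free Laplace transform, indexed by its order $p$ and its leading coefficient at the origin. The Gamma laws with unknown shape and rate are an example. The density $f$ of $X$ is then not identifiable. We show that the single constraint $f(0)=c>0$ restores identifiability, and we find the minimax rate of the integrated squared risk. On a Sobolev-Laguerre ball of index $\alpha>1$ and large enough radius, with pointwise smoothness $\beta\ge(\alpha-1)/2$ at the origin, this rate is
$$n^{-2\alpha/(2\alpha+2p+1)}+(\log n)^2\,n^{-2\beta/(2\beta+p+1)},$$
without the logarithm if $p$ is known. The first term is the rate for known noise. Hence, when $\beta(2p+1)>\alpha(p+1)$, one value of $f$ gives the same rate as full knowledge of the noise. An error $\epsilon$ on $c$ adds a term of order $\epsilon^2$. If only an upper bound on the smoothness is known, $n$ becomes $n/\log n$ in the second power, and this loss cannot be avoided.

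**Keywords.** Adaptive estimation, constrained estimator, Laguerre basis, minimax rate, unknown noise.

**AMS Classification.** 62G07, 62G20, 62C20.

## 1. Introduction

Deconvolution with an unknown noise requires side information. This is often a second sample, drawn from the noise: see Johannes (2009) and, for the Laguerre basis, Comte and Mabon (2017). With a single sample, Matias (2002), Butucea and Matias (2005) and Butucea *et al.* (2008) recover a parameter of a supersmooth noise by assuming that the signal is rougher than the noise. For Sobolev signals their rates are logarithmic. Other routes use the support of the signal (Kneip *et al.*, 2015), the symmetry of the noise (Delaigle and Hall, 2016), or dependence between coordinates (Gassiat *et al.*, 2022).

Comte and Dion (2017) consider a much smaller piece of information: the value of the target function at zero. They correct a Laguerre projection estimator so that it takes this value. One of their examples is the model
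$$Y_i=X_i+V_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $X_i$ are i.i.d. with density $f$, the $V_i$ are i.i.d. with known density, and all these variables are independent and nonnegative. Their corrected estimator has a risk bound of the same order as the initial one.

We ask whether the constraint can be put to another use. If the deconvolution is performed with the wrong noise, the estimator misses the prescribed value at zero. Can this discrepancy be used to learn the noise, and can the number $f(0)$ replace a noise sample?

Such a number is sometimes available. For instance, let $X$ be the waiting time from an inspection to the next event of a stationary renewal process, and let $V$ be a reporting delay. Then $f(0)$ is the rate of the process, which can be obtained by counting events.

For the noise families of Section 2.2, which include the Gamma laws, and for $f(0)>0$, we answer both questions up to constants in the minimax risk. The constraint identifies the noise, including its degree of ill-posedness. The minimax risk is the sum of the known-noise risk and of a calibration cost, which depends on the smoothness of $f$ at the origin. This cost is negligible when $f$ is smooth enough there. To our knowledge, neither this use of the constraint nor the resulting rates have appeared before.

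Several ingredients come from earlier work. The projection estimator for known noise is that of Mabon (2017), and the known-noise exponent is the classical one of Fan (1991). Reading a noise parameter from a transform of the data at large arguments is the idea of Matias (2002) and Butucea and Matias (2005). Our calibration cost has the form found by Hall and Welsh (1984) for the parameters of a density with power behaviour at an endpoint. Their lower bound does not apply here, because our alternatives must factor as $f\star g$, with $g$ in the noise family and $f$ a smooth density with the prescribed value at zero. Finally, in a non-additive model, Qi (2026) shows that an endpoint exponent is identifiable, whereas the leading coefficient requires outside information.

Section 2 gives the assumptions and the estimators. Section 3 contains the minimax rates, and Section 4 deals with unknown smoothness. Section 5 concludes, and the proofs are in Section 6.

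## 2. A general strategy

### 2.1. Notations

The norm of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$. The Laguerre functions are $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$. We write $a_j(u)=\langle u,\varphi_j\rangle$ and $u_m=\sum_{j<m}a_j(u)\varphi_j$. The Laplace transform is denoted by $\mathcal L$.

Throughout, the variables $s$ and $z$ are linked by $z=(s-1)/(s+1)$. The right half-plane corresponds to the unit disc $\mathbb D$, with $z=-1$ at $s=0$ and $z=1$ at $s=\infty$. Since $\mathcal L\varphi_j(s)=\sqrt2z^j/(1+s)$, we have
$$A_u(z):=\sum_{j\ge0}a_j(u)z^j=2^{-1/2}(1+s)\mathcal Lu(s).\tag{2.1}$$
If the coefficients are summable, then $u(0)=\sqrt2A_u(1)$. The relations $\|\varphi_j\|_\infty\le\sqrt2$ and $\varphi_j'=-\varphi_j-2\sum_{l<j}\varphi_l$ give
$$\|\varphi_j^{(i)}\|_\infty\le\sqrt2(2j+1)^i.\tag{2.2}$$
The operator $\mathcal Du=-(xu')'+xu$ satisfies $\mathcal D\varphi_j=(2j+1)\varphi_j$.

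### 2.2. Assumptions and examples

The density of $V_i$ is $g_\eta$, where $\eta=(p,\tau)$ is an unknown point of
$$\Theta=[p_-,p_+]\times[\tau_-,\tau_+],\qquad 0<p_-\le p_+,\quad \tau_-<\tau_+.$$
We put $\iota=1$ if $p_-<p_+$, and $\iota=0$ if $p$ is known. The family $(g_\eta)$ is given and satisfies the following condition.

**(A1)** $\mathcal Lg_\eta(s)=(1+s)^{-p}H_\eta(z)$, where $(\eta,z)\mapsto H_\eta(z)$ is $C^\infty$ and zero-free on $\Theta\times\overline{\mathbb D}$, and $H_\eta(1)=e^\tau$.

**Gamma laws.** For shape $p$ and rate $\theta$, we have $H_\eta(z)=\big(2\theta/(1+\theta+(1-\theta)z)\big)^p$ and $\tau=p\log\theta$.

**Scale families.** Suppose that $\mathcal Lg=(1+s)^{-p}H(z)$, with $H$ smooth and zero-free on $\overline{\mathbb D}$. Then the densities $\sigma^{-1}g(\cdot/\sigma)$ satisfy (A1), with $\iota=0$ and $\tau=\log H(1)-p\log\sigma$. This covers sums of independent Gamma variables. It also covers, with $p=1$, every nonincreasing density in the Schwartz class of $[0,\infty)$, such as the half-normal density. Indeed, iterating $\mathcal D$ shows that $H=\sqrt2A_g$ has rapidly decreasing coefficients. Moreover $s\mathcal Lg(s)=g(0)+\mathcal L(g')(s)$ does not vanish for $\operatorname{Re}s\ge0$, $s\neq0$.

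Fix $c>0$, $L>0$, $\alpha>1$, $\beta\ge(\alpha-1)/2$ and $0\le\epsilon\le c/2$. We denote by $\mathcal F=\mathcal F(\alpha,\beta,L,\epsilon)$ the set of densities $f$ satisfying the next three conditions.

**(A2)** $\sum_jj^\alpha a_j(f)^2\le L$, that is, $f$ lies in the Sobolev-Laguerre ball $W^\alpha(\mathbb R^+,L)$.

**(A3)** There is a polynomial $P$ of degree less than $\beta$, with coefficients bounded by $L$ in absolute value, such that $|f(x)-P(x)|\le Lx^\beta$ on $[0,1]$.

**(A4)** $|f(0)-c|\le\epsilon$.

By (A2), $f$ is continuous and bounded. The exact constraint is the case $\epsilon=0$.

We fix an integer $N\ge\beta$. The letter $C$ denotes positive constants which may depend on $\alpha,\beta,L,c,N$, on the tuning constants and on the noise family. They do not depend on $n$, $\epsilon$ or $f$, nor on $\eta$ in the upper bounds. Risk bounds are stated for $n$ large enough.

### 2.3. Estimation of the noise

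Let $\mu(s)=\mathbb E[e^{-sY_1}]$ and $\widehat\mu(s)=n^{-1}\sum_ie^{-sY_i}$.

**Lemma 2.1.** *Assume (A1). Uniformly over $\mathcal F\times\Theta$, we have $\mu(s)\asymp(1+s)^{-p-1}$ for $s\ge0$. The upper constant depends only on $L$, $N$ and the family. Moreover, for $s\ge1$,*
$$\log\mu(s)=\log f(0)+\tau-(p+1)\log s+\sum_{1\le j<\beta}e_js^{-j}+O(s^{-\beta}),\tag{2.3}$$
*where the numbers $e_j$ depend on $(f,\eta)$.*

The law of $Y_1$ therefore determines $p$ and $\tau+\log f(0)$. If $f(0)=c$, it determines $\eta$, and hence $f$.

**Remark 2.2.** The condition $c>0$ is needed. Let $\eta\ne\eta'$ have the same $p$, and let $u$ be the Gamma density with shape $j-p$ and rate $1$, for an integer $j>p+1$. The densities $u\star g_\eta$ and $u\star g_{\eta'}$ are distinct, vanish at zero and have rapidly decreasing Laguerre coefficients. With the noises $g_{\eta'}$ and $g_\eta$ respectively, they give the same observations.

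For $t\ge2$, we interpolate the values $\log\widehat\mu(kt)$, $k=1,\dots,N+1$, by a linear combination of the functions
$$1,\quad\log k,\quad k^{-1},\dots,k^{-(N-1)}.$$
The interpolant exists and is unique, because by Rolle's theorem a nonzero combination has at most $N$ positive zeros. Let $\widehat I_t$ and $\widehat J_t$ be its coefficients on $1$ and on $\log k$. We define
$$\widehat p_t=\Pi\big(-1-\widehat J_t\big),\qquad\widehat\tau_t=\Pi\big(\widehat I_t+(\widehat p_t+1)\log t-\log c\big),\tag{2.4}$$
where $\Pi$ is the projection on $[p_-,p_+]$ or on $[\tau_-,\tau_+]$.

### 2.4. Projection estimator and model selection

For $\eta\in\Theta$, set
$$\widehat A_\eta(z)=\frac{(1+s)\,\widehat\mu(s)}{\sqrt2\,\mathcal Lg_\eta(s)}.$$
Its first $m$ Taylor coefficients are those of the estimator of Mabon (2017). Indeed, her matrix $\mathbf G_m$ represents multiplication by $\mathcal Lg_\eta$ modulo $z^m$.

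Given an estimator $\widehat\eta=(\widehat p,\widehat\tau)$ with values in $\Theta$, write $\widehat A_{\widehat\eta}(z)=\sum_j\widehat a_jz^j$ and $\widehat f_m=\sum_{j<m}\widehat a_j\varphi_j$. We select
$$\widehat m=\mathop{\rm argmin}_{m\ge1,\ m^{\widehat p+1}\le n}\big\{-\|\widehat f_m\|^2+\mathrm{pen}(m)\big\},\qquad\mathrm{pen}(m)=\kappa\frac{m^{\widehat p+1/2}}n.\tag{2.5}$$

**Proposition 2.3.** *Assume (A1). There is $\kappa_0$, depending only on $L$, $N$ and the family, with the following property. For $\kappa\ge\kappa_0$, any estimator $\widehat\eta$, and $(f,\eta)\in\mathcal F\times\Theta$,*
$$\mathbb E\|\widehat f_{\widehat m}-f\|^2\le C\Big\{n^{-\frac{2\alpha}{2\alpha+2p+1}}+\mathbb E[\rho^2]+n^2\,\mathbb P\big(|\widehat p-p|\log n>1\big)\Big\},$$
*where $\rho=|\widehat\tau-\tau|+|\widehat p-p|\log n$.*

The estimator $\widehat\eta$ may be computed from the same sample. The penalty reflects a variance of order at most $m^{p+1/2}/n$, whereas the bound recalled by Comte and Dion (2017) for Gamma noise has order $m^{2p}/n$. The analogous order $\sqrt m/n$ for direct observations is in Comte and Genon-Catalot (2018).

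## 3. Minimax rates

Define
$$\psi_n(p)=n^{-\frac{2\alpha}{2\alpha+2p+1}}+(\log n)^{2\iota}\,n^{-\frac{2\beta}{2\beta+p+1}}+\epsilon^2.$$

### 3.1. Upper bound

Let $\widehat t$ be the largest $t\in\{2,4,8,\dots\}$ such that $n\widehat\mu(t)\ge t^{2\beta}$, with $\widehat t=2$ if there is none.

**Theorem 3.1.** *Assume (A1). Use $\widehat\eta=(\widehat p_{\widehat t},\widehat\tau_{\widehat t})$ and $\kappa\ge\kappa_0$ in (2.5). Then, for all $(f,\eta)\in\mathcal F\times\Theta$,*
$$\mathbb E\|\widehat f_{\widehat m}-f\|^2\le C\psi_n(p).$$

### 3.2. Lower bound

Since the rate depends on $p$, we localize in $p$. Fix $\eta_0=(p,\tau)\in\Theta$ with $\tau<\tau_+$, and with $p<p_+$ if $\iota=1$. Let
$$\Theta_n=\{(p',\tau')\in\Theta:\ |p'-p|\le1/\log n\}.$$
On this set, $\psi_n(p')\asymp\psi_n(p)$.

**Theorem 3.2.** *Assume (A1). There is $L_0$ such that, for $L\ge L_0$,*
$$\inf_{\widehat f}\ \sup_{(f,\eta)\in\mathcal F\times\Theta_n}\mathbb E\|\widehat f-f\|^2\ge C^{-1}\psi_n(p),$$
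*where the infimum is over all estimators. The first term of $\psi_n(p)$ remains a lower bound if $\eta=\eta_0$ is known.*

The term $\epsilon^2$ shows that the constraint is indispensable. If $f(0)$ is only known to lie in a fixed interval, no estimator is uniformly consistent.

### 3.3. When one value replaces the noise sample

**Corollary 3.3.** *Assume (A1), and let $\epsilon=0$ and $L$ be large enough. Minimax rates are understood in the sense of Theorems 3.1 and 3.2.*

*(i) The minimax rate on $\mathcal F$ equals the known-noise rate if and only if*
$$\beta(2p+1)>\alpha(p+1),$$
*or equality holds and $\iota=0$. In particular, the two rates are equal whenever $\beta\ge\alpha$.*

*(ii) Suppose that $\alpha$ is not an odd integer. On the set of all densities of $W^\alpha(\mathbb R^+,L)$ with $f(0)=c$, the minimax rate is $(\log n)^{2\iota}n^{-(\alpha-1)/(\alpha+p)}$.*

It may seem surprising that a pointwise quantity can be handled faster than the whole density. The reason is that the density of $Y_1$ vanishes like $y^p$ at the origin. At resolution $1/t$, the variance there is of order $t^{p+1}/n$, instead of the order $t^{2p+1}/n$ that governs the global risk.

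## 4. Unknown smoothness

The rule (2.5) does not use $\alpha$, but $\widehat t$ uses $\beta$. We remove this dependence with the intersection of confidence sets of Goldenshluger and Nemirovski (1997), a form of the method of Lepski (1990). In this section $\epsilon=0$.

Let $\mathcal T=\{t\in\{2,4,8,\dots\}:n\widehat\mu(t)\ge\log^2n\}$ and $\sigma_t^2=\log n/(n\widehat\mu(t))$. Let $\mathcal C_t$ be the set of points $(p',\tau')\in\Theta$ such that
$$|\widehat J_t+p'+1|+|\widehat I_t+(p'+1)\log t-\log c-\tau'|\le\kappa'\sigma_t.$$
Take the smallest $t'\in\mathcal T$ for which $\bigcap_{t\in\mathcal T,\,t\ge t'}\mathcal C_t$ is nonempty. Let $\widehat\eta$ be the lexicographically smallest point of this intersection, or a fixed point of $\Theta$ if there is no such $t'$.

**Theorem 4.1.** *Assume (A1). There is $\kappa_0'$, depending only on $N$ and $p_+$, such that the following holds for $\kappa'\ge\kappa_0'$ and $\kappa\ge\kappa_0$. For every $\alpha>1$, every $\beta\in[(\alpha-1)/2,N]$ and every $(f,\eta)\in\mathcal F(\alpha,\beta,L,0)\times\Theta$, the estimator (2.5) built with this $\widehat\eta$ satisfies*
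$$\mathbb E\|\widehat f_{\widehat m}-f\|^2\le C\Big\{n^{-\frac{2\alpha}{2\alpha+2p+1}}+(\log n)^{2\iota}\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+p+1}}\Big\}.$$

When $\beta(2p+1)>\alpha(p+1)$, the known-noise rate is thus reached without knowing $\alpha$, $\beta$ or $\eta$. In general the additional logarithm is necessary, although the loss is an integrated one.

**Theorem 4.2.** *Assume (A1), and take $\eta_0$ and $\Theta_n$ as in Section 3.2. Let $\alpha'>1$, $\beta'\ge(\alpha'-1)/2$, and let $L$ be large enough. Suppose that, under the noise $\eta_0$, an estimator $\widehat f$ has maximal risk $O(n^{-\gamma})$ over $\mathcal F(\alpha',\beta',L,0)$, for some $\gamma>2\beta/(2\beta+p+1)$. Then*
$$\liminf_{n\to\infty}\ (\log n)^{-2\iota}\Big(\frac n{\log n}\Big)^{\frac{2\beta}{2\beta+p+1}}\sup_{\mathcal F(\alpha,\beta,L,0)\times\Theta_n}\mathbb E\|\widehat f-f\|^2>0.$$

## 5. Concluding remarks

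With a known noise, the value $f(0)$ does not change the minimax rate. With an unknown noise satisfying (A1), it makes the difference between inconsistency and a polynomial rate.

Our estimator need not take the value $c$ at zero. This can be enforced by adding $(c-\widehat f_{\widehat m}(0))e^{-Kx}$, whose norm is arbitrarily small for large $K$.

The results concern rates only. The penalty uses a bound on $L$, and we have not calibrated $\kappa$ or $\kappa'$ numerically.

Comte and Dion (2017) wondered whether a constraint at a point $b>0$ could be useful. For exponential noise with rate $\theta$, the density $f_Y$ of $Y_1$ satisfies $f=f_Y+f_Y'/\theta$. Hence $f(b)$ determines $\theta$ whenever $f_Y'(b)\neq0$. We have not studied the corresponding rates.

## 6. Proofs

We often use the following consequence of (A1). The functions $H_\eta$ and $1/H_\eta$ have rapidly decreasing Taylor coefficients, uniformly in $\eta$. For every $r$, the $j$-th coefficient of $H_\eta/H_{\eta'}-1$ is at most $C_r|\eta-\eta'|(1+j)^{-r}$ in absolute value.

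### 6.1. Proof of Lemma 2.1

By (A3), $f\le(N+1)L$ on $[0,1]$, so that $\mathcal Lf(s)\le(N+1)L/s+e^{-s}$. Together with $\mathcal Lf\le1$ and (A1), this gives the upper bound on $\mu=\mathcal Lf\,\mathcal Lg_\eta$.

Write $P(x)=\sum_jP_jx^j$, so that $P_0=f(0)\ge c/2$. The interval $(1,\infty)$ contributes $O(e^{-s/2})$ to $s\mathcal Lf(s)$ and to $s\mathcal LP(s)$. Therefore
$$s\mathcal Lf(s)=\sum_{0\le j<\beta}j!\,P_js^{-j}+O(s^{-\beta}).$$
By (A1), $s^p\mathcal Lg_\eta(s)$ is a smooth positive function of $1/s\in[0,1]$, equal to $e^\tau$ at $0$. Taking logarithms and applying Taylor's formula in $1/s$ gives (2.3) for $s$ larger than a uniform constant, with bounded $e_j$. Since $\mu$ is decreasing, both (2.3) and the lower bound on $\mu$ extend to the remaining values of $s$. $\square$

### 6.2. Proof of Proposition 2.3

For a power series $F$, let $|F|_{1,m}$ and $|F|_{2,m}$ be the $\ell^1$ and $\ell^2$ norms of its first $m$ coefficients. Young's inequality gives $|FG|_{i,m}\le|F|_{1,m}|G|_{i,m}$ for $i=1,2$.

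**Step 1: the true noise.** The generating function of the generalized Laguerre polynomials (Szegő, 1975, Section 5.1) yields
$$2^{-1/2}(1+s)^{p+1}e^{-sy}=\sum_j\ell_j(y)z^j,\qquad\ell_j(y)=2^{p+1/2}L_j^{(p)}(2y)e^{-y}.$$
Thus $\widehat A_\eta=\widehat B/H_\eta$, where $\widehat B$ has coefficients $n^{-1}\sum_i\ell_j(Y_i)$. By (2.1), $B:=\mathbb E\widehat B=H_\eta A_f$.

Apply Parseval's identity on the circle $z=re^{i\vartheta}$, with $r^2=m/(m+1)$. Since $r^{2j}\ge1/e$ for $j<m$,
$$\sum_{j<m}\ell_j(y)^2\le C\int_{-\pi}^\pi|1-z|^{-2p-2}e^{-2y\operatorname{Re}s}\,d\vartheta.$$
On this circle, $|1-z|^2\asymp m^{-2}+\vartheta^2$ and $\operatorname{Re}s=(m+1)^{-1}|1-z|^{-2}$. Bounding the exponential by $1$ gives
$$\sup_{y\geq0}\sum_{j<m}\ell_j(y)^2\le Cm^{2p+1}.\tag{6.1}$$
If instead we take expectations and use the upper bound on $\mu$, we get
$$\sum_{j<m}\mathbb E[\ell_j(Y_1)^2]\le C\int_{-\pi}^\pi(\vartheta^2+m^{-1})^{-p-1}d\vartheta\le C_0m^{p+1/2},\tag{6.2}$$
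where $C_0$ depends only on $L$, $N$ and the family.

Next, for all $y>0$,
$$f_Y(y)\le\|f\|_\infty\mathbb P(V_1\le y)\le e\|f\|_\infty\mathcal Lg_\eta(1/y)\le Cy^p.$$
The $\ell_j$ are orthogonal for the weight $y^p$, with squared norms $2^p\Gamma(j+p+1)/j!$. Hence, for every unit vector $(w_j)_{j<m}$,
$$\mathbb E\Big[\Big(\sum_{j<m}w_j\ell_j(Y_1)\Big)^2\Big]\le Cm^p.\tag{6.3}$$

Apply Theorem A.1 to a countable dense set of these combinations, with $\mathsf M^2$, $n\mathsf H^2$ and $\mathsf v$ given by (6.1), (6.2) and (6.3). If $m^{p+1}\le en$, then $n\mathsf H^2/\mathsf v\ge\sqrt m/C$ and $n\mathsf H/\mathsf M\ge m^{1/4}/C$. Summing over $m$ gives
$$\mathbb E[D_n]\le\frac Cn,\qquad D_n:=\max_{m^{p+1}\le en}\Big(|\widehat B-B|_{2,m}^2-6C_0\frac{m^{p+1/2}}n\Big)_+.$$

**Step 2: the estimated noise.** We work on $\Omega_0=\{|\widehat p-p|\log n\le1\}$. On this event, $m^{|\widehat p-p|}\le e$ for $m\le n$. So the collection in (2.5) contains $\{m:m^{p+1}\le n/e\}$ and is contained in $\{m:m^{p+1}\le en\}$.

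We have $\widehat A_{\widehat\eta}=T\widehat A_\eta$, with $T=(1+s)^{\widehat p-p}H_\eta/H_{\widehat\eta}$. Since $\log(1+s)=\log2+\sum_{j\ge1}z^j/j$, for $m\le n$ we have
$$|(1+s)^{\widehat p-p}-1|_{1,m}\le e^{3|\widehat p-p|\log n}-1.$$
Hence $|T-1|_{1,m}\le C\rho$ and $|T|_{1,m}\le C$, with constants depending only on the family. Now write
$$\widehat A_{\widehat\eta}-A_f=T(\widehat B-B)/H_\eta+(T-1)A_f.$$
With $\kappa_0$ a suitable multiple of $C_0$, we obtain, for every $m$ in the collection,
$$\|\widehat f_m-f_m\|^2\le\tfrac14\mathrm{pen}(m)+\xi,\qquad\xi:=C(D_n+\rho^2).\tag{6.4}$$

**Step 3: selection.** Let $m=\lceil n^{2/(2\alpha+2p+1)}\rceil$. On $\Omega_0$ it belongs to the collection for large $n$. The estimators $\widehat f_m$ are nested partial sums of a single series.

If $\widehat m\le m$, then (2.5) gives $\|\widehat f_m-\widehat f_{\widehat m}\|^2\le\mathrm{pen}(m)$. If $\widehat m>m$, then (2.5) and (6.4) give
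$$\mathrm{pen}(\widehat m)-\mathrm{pen}(m)\le\|\widehat f_{\widehat m}-\widehat f_m\|^2\le2\|f-f_m\|^2+\tfrac12\mathrm{pen}(\widehat m)+2\xi,$$
which bounds $\mathrm{pen}(\widehat m)$. In both cases, (6.4) then yields
$$\|\widehat f_{\widehat m}-f\|^2\le C\big(\|f-f_m\|^2+\mathrm{pen}(m)+\xi\big).$$
Here $\|f-f_m\|^2\le Lm^{-\alpha}$ and $\mathrm{pen}(m)\le e\kappa m^{p+1/2}/n$.

Outside $\Omega_0$, we apply (6.1) with $\widehat p$ in place of $p$. It gives $\|\widehat f_{\widehat m}\|^2\le C\widehat m^{2\widehat p+1}\le Cn^2$. Taking expectations ends the proof. $\square$

### 6.3. Proof of Theorem 3.1

Let $Z_t=\max_{k\le N+1}|\log\widehat\mu(kt)-\log\mu(kt)|$. The interpolation is linear and reproduces the main terms of (2.3). Therefore
$$|\widehat J_t+p+1|+|\widehat I_t+(p+1)\log t-\log f(0)-\tau|\le C_NZ_t+Ct^{-\beta},\tag{6.5}$$
where $C_N$ depends only on $N$. By (2.4) and (A4),
$$|\widehat p_t-p|\le C\iota(Z_t+t^{-\beta}),\qquad|\widehat\tau_t-\tau|\le C(\log t)^\iota(Z_t+t^{-\beta})+C\epsilon.\tag{6.6}$$

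The variables $e^{-sY_i}$ lie in $[0,1]$. For $0<x\le1$, the Chernoff bound gives
$$\mathbb P\big(|\widehat\mu(s)/\mu(s)-1|>x\big)\le2e^{-n\mu(s)x^2/3}.$$
For large $t$, (2.3) gives $\mu((N+1)t)\ge\frac12(N+1)^{-p_+-1}\mu(t)$. With $c_N=(N+1)^{-p_+-1}/24$, it follows that
$$\mathbb P(Z_t>x)\le2(N+1)\exp\big(-c_Nn\mu(t)x^2\big),\qquad0<x\le1.\tag{6.7}$$

Put $t_*=n^{1/(2\beta+p+1)}$. By Lemma 2.1, there are dyadic numbers $t_1<t_2$, both of order $t_*$, such that $n\mu(t_1)\ge2t_1^{2\beta}$ and $n\mu(t_2)\le t_2^{2\beta}/2$. Let $\Omega$ be the event that $Z_t\le(\log n)^{-2}$ for each of the boundedly many dyadic $t\in[t_1,t_2]$.

For these $t$ we have $n\mu(t)\asymp t_*^{2\beta}$. So (6.7) shows that $\mathbb P(\Omega^c)$ is smaller than any power of $1/n$, and that $\mathbb E[(Z_t\wedge1)^2]\le Ct_*^{-2\beta}$.

On $\Omega$, the monotonicity of $\widehat\mu$ gives $t_1\le\widehat t<t_2$. Then (6.6) gives $|\widehat p-p|\log n\le1$ on $\Omega$. Since $\rho\le C\log n$ always holds, (6.6) also gives
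$$\mathbb E[\rho^2]\le C\big((\log n)^{2\iota}t_*^{-2\beta}+\epsilon^2\big).$$
We conclude by Proposition 2.3. $\square$

### 6.4. Proof of Theorem 3.2

We bound the risk from below by each of the three terms of $\psi_n(p)$. In this proof the constants may depend on $\eta_0$, but not on $L$. We take $L_0$ large enough for all the densities constructed below to satisfy (A2) and (A3).

**Step 1: two algebras.** For a power series $F=\sum_jF_jz^j$, let
$$[F]=\sum_j(1+j)^\beta|F_j|+\Big(\sum_j(1+j)^{2\beta+1}|F_j|^2\Big)^{1/2}.$$
Young's inequality gives $[FG]\le C[F][G]$, and hence $[e^F]\le Ce^{C[F]}$. A direct summation gives
$$[(1-bz)^{-1}]\le C(1-|b|)^{-\beta-1},\qquad -1<b<1.\tag{6.8}$$

A bound on $[A_u]$ implies (A2) and (A3) for $u$, with a bounded constant. For (A2), use $\alpha\le2\beta+1$. For (A3), let $J=\lceil\beta\rceil-1$. By (2.2), the remainder of the Taylor expansion of $\varphi_j$ of degree $J$ is at most
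$$C\min\big\{((1+j)x)^J,((1+j)x)^{J+1}\big\}\le C((1+j)x)^\beta,$$
and we sum over $j$.

Fix $q>\beta$, an integer. For a signed measure $\nu$ on $\mathbb R^+$, let $\|\nu\|_*=\int(1+x)^{q+1}d|\nu|(x)$. This norm is submultiplicative under convolution. We identify a measure with its Laplace transform.

The three-term recurrence for $x\varphi_i$ gives $\|(1+x)^{q+2}\varphi_i\|\le C(1+i)^{q+2}$. Since $z^j=1-\sqrt2\sum_{i<j}\mathcal L\varphi_i$, the Cauchy-Schwarz inequality gives $\|z^j\|_*\le C(1+j)^{q+3}$. Consequently $H_\eta$ and $1/H_\eta$ are transforms of measures of finite norm, and
$$\|H_\eta/H_{\eta'}-1\|_*+[H_\eta/H_{\eta'}-1]\le C|\eta-\eta'|.\tag{6.9}$$

**Step 2: the reference density.** Let
$$f_0(x)=c(1+cx/q)^{-q-1}=\mathbb E[\Lambda e^{-\Lambda x}],$$
where $\Lambda$ is Gamma with shape $q$ and rate $q/c$. Then $f_0$ is a density with $f_0(0)=c$.

The function $x\mapsto ue^{-ux}$ has generating series $\sqrt2u(1+u)^{-1}(1-b_uz)^{-1}$, where $b_u=(u-1)/(u+1)$. By (6.8),
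$$[A_{f_0}]\le C\,\mathbb E[\Lambda^{-\beta}+\Lambda^{\beta+1}]<\infty.$$
Since $f_0(x)\asymp(1+x)^{-q-1}$, we also have
$$|f_0\star\nu|\le C\|\nu\|_*f_0.\tag{6.10}$$

Karamata's Tauberian theorem (Feller, 1971, XIII.5) turns $\mathcal Lg_{\eta_0}(s)\sim e^\tau s^{-p}$ into $\mathbb P(V_1\le y)\sim e^\tau y^p/\Gamma(p+1)$ as $y\to0$. As $f_0$ is decreasing,
$$f_0\star g_{\eta_0}(y)\ge f_0(y)\,\mathbb P(V_1\le y)\ge\omega(y)/C,\qquad\omega(y):=y^p(1+y)^{-p-q-1}.$$
Let $\|u\|_\omega^2=\int_0^\infty u^2/\omega$. Since $1/\omega(y+x)\le(1+x)^{q+1}/\omega(y)$, Minkowski's inequality gives $\|u\star\nu\|_\omega\le\|\nu\|_*\|u\|_\omega$.

Therefore, consider two densities of observations, one of which is at least $\frac12f_0\star g_{\eta_0}$. If their difference has transform $H_{\eta_0}\mathcal L\Delta$, their $\chi^2$ divergence, taken with respect to that density, satisfies
$$\chi^2\le C\|\Delta\|_\omega^2.\tag{6.11}$$

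Finally, $\partial_\tau\log H_\eta(1)=1$. We can thus fix a real $z_0<1$, corresponding to some $s_0>0$, such that $\partial_\tau\log H_\eta(z_0)\ge1/2$ on $\Theta$. If $\mathcal Lf_1=M\mathcal Lf_0$, the Cauchy-Schwarz inequality gives
$$\|f_1-f_0\|\ge\sqrt{2s_0}\,\mathcal Lf_0(s_0)\,|M(z_0)-1|.\tag{6.12}$$

**Step 3: the term $\epsilon^2$.** Let $\delta=a\epsilon$, with $a>0$ a small constant. Set $\eta_1=(p,\tau+\delta)$ and $M=H_{\eta_0}/H_{\eta_1}$, and define $f_1$ by $\mathcal Lf_1=M\mathcal Lf_0$.

By (6.9) and (6.10), $f_1\ge0$ and $[A_{f_1}]\le C$. Since $H_\eta(-1)=1$ for every $\eta$, we have $\int f_1=1$. Also $f_1(0)=ce^{-\delta}$, so $f_1\in\mathcal F$.

The pairs $(f_0,\eta_0)$ and $(f_1,\eta_1)$ give the same observations. Since $\log M(z_0)\le-\delta/2$, (6.12) gives $\|f_1-f_0\|\ge\epsilon/C$. The risk is thus at least $\epsilon^2/C$.

**Step 4: the calibration term.** We now change the noise while keeping the value $c$, and we confine the change in $f_Y$ essentially to a neighbourhood of $0$ of size $1/t$.

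Fix an integer $K>(p+q+1)/2$. Choose a bounded function $w$ on $[1,\infty)$, equal to $\iota$ on $(2,\infty)$, such that
$$\int_1^\infty w(u)u^{-j-1}du=0\quad(1\le j<K),\qquad\int_1^2\frac{\iota-w(u)}u\,du=1.$$
This is possible because $u^{-1},\dots,u^{-K}$ are linearly independent on $[1,2]$. Define
$$R(s)=\int_1^\infty w(u)\Big(\frac1u-\frac1{u+s}\Big)du.$$
The moment conditions give $R(s)=O(|s|^K)$ for $|s|\le1/2$. On the sector $\Sigma=\{|\arg s|\le3\pi/4\}$ we have $|u+s|\asymp u+|s|$, so that $|R(s)|\le C\log(1+|s|)$. Let $\gamma_0=\min(p,1)/2$. For small $\delta>0$, these two bounds imply
$$|e^{-\delta R(s)}-1|\le C\delta\min(|s|^{\gamma_0},|s|^K),\qquad s\in\Sigma.\tag{6.13}$$

For large $t$, set
$$\delta=t^{-\beta},\qquad\lambda=1+\iota\log t,\qquad\eta_1=(p+\iota\delta,\ \tau+\delta\lambda).$$
Let $w_t(u)=\iota$ on $[1,t)$ and $w_t(u)=\iota-w(u/t)$ on $[t,2t]$. Let $\nu(x)=\int_1^{2t}w_t(u)e^{-ux}du$. Using $\log(1+s)=\int_1^\infty(u^{-1}-(u+s)^{-1})\,du$, we find
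$$U(s):=\iota\log(1+s)-R(s/t)=\int_1^{2t}w_t(u)\Big(\frac1u-\frac1{u+s}\Big)du=\lambda-\mathcal L\nu(s).$$
Define $f_1$ by $\mathcal Lf_1=M\mathcal Lf_0$, where
$$M=\frac{H_{\eta_0}}{H_{\eta_1}}e^{\delta U}=e^{\delta\lambda}\frac{H_{\eta_0}}{H_{\eta_1}}e^{-\delta\mathcal L\nu}.$$

*The function $f_1$ belongs to $\mathcal F$.* We have $\|\nu\|_*\le C\int_1^{2t}|w_t(u)|u^{-1}du\le C\lambda$. Hence $\|M-1\|_*\le C\delta\lambda$, which tends to $0$, and (6.10) gives $f_1\ge0$.

For $u\ge1$, the identity
$$\frac1{u+s}=\frac1{1+u}\Big(1-\frac{(1-b_u)z}{1-b_uz}\Big)$$
and (6.8) give $[(u+s)^{-1}]\le Cu^{\beta-1}$. So $[\delta\mathcal L\nu]\le C\delta t^\beta=C$, and $[A_{f_1}]=[MA_{f_0}]\le C$.

The first expression for $M$ equals $1$ at $s=0$, and the second equals $1$ at $s=\infty$. Therefore $\int f_1=1$ and $f_1(0)=c$.

*The two densities are separated.* We have $U(s_0)\le C(\iota+1/t)$. By the choice of $z_0$, for large $t$,
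$$\log M(z_0)\le-\delta\lambda/2+C\delta(\iota+1/t)\le-\delta\lambda/4.$$
By (6.12),
$$d:=\|f_1-f_0\|\ge t^{-\beta}(1+\iota\log t)/C.\tag{6.14}$$

*The two laws of the observations are close.* By construction,
$$\mathcal Lf_1\,\mathcal Lg_{\eta_1}=\mathcal Lf_0\,\mathcal Lg_{\eta_0}\,e^{-\delta R(s/t)}.$$
So (6.11) applies with $\mathcal L\Delta(s)=\mathcal Lf_0(s)(1+s)^{-p}(e^{-\delta R(s/t)}-1)$.

This function is holomorphic off the negative axis. On $\Sigma$, the transform $\mathcal Lf_0(s)=\mathbb E[\Lambda/(\Lambda+s)]$ is bounded by $C/(1+|s|)$. By (6.13), for $\gamma\in\{\gamma_0,K\}$,
$$|\mathcal L\Delta(s)|\le C\delta|s/t|^\gamma(1+|s|)^{-p-1},\qquad s\in\Sigma.$$
As $\gamma_0<p$, the inversion formula applies. Its contour can be moved to the half-lines $s=1/y+re^{\pm3\pi i/4}$, $r\ge0$. On them, $|s|\asymp1/y+r$ and $|e^{sy}|=e^{1-ry/\sqrt2}$. Thus, for both values of $\gamma$,
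$$|\Delta(y)|\le C\delta t^{-\gamma}(1+1/y)^{-p-1}\int_0^\infty(1/y+r)^\gamma e^{-ry/\sqrt2}dr\le C\delta(ty)^{-\gamma}y^p(1+y)^{-p-1}.$$
Use $(1+y)^{q-p-1}\le(1+ty)^q$ and substitute $x=ty$. We get
$$\chi^2\le C\delta^2t^{-p-1}\int_0^\infty\min(x^{-2\gamma_0},x^{-2K})\,x^p(1+x)^q\,dx\le C_1t^{-2\beta-p-1}.\tag{6.15}$$

*Conclusion.* Let $\mathcal R_i$ be the risk of an estimator $\widehat f$ under $(f_i,\eta_i)$, and let $\mathcal E=\{\|\widehat f-f_0\|\ge d/2\}$. The Cauchy-Schwarz and Markov inequalities give
$$\mathbb P_1(\mathcal E)^2\le(1+\chi^2)^n\,\mathbb P_0(\mathcal E)\le4e^{n\chi^2}\mathcal R_0/d^2.$$
On $\mathcal E^c$ we have $\|\widehat f-f_1\|\ge d/2$. Hence
$$\mathcal R_0\ge d^2e^{-n\chi^2}/16\qquad\text{or}\qquad\mathcal R_1\ge d^2/8.\tag{6.16}$$
Take $t=n^{1/(2\beta+p+1)}$. Then $\eta_1\in\Theta_n$ for large $n$, and $n\chi^2\le C_1$. Now (6.14) gives the second term of $\psi_n(p)$.

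**Step 5: the known-noise term.** Here $\eta=\eta_0$ is fixed. Let $\zeta\neq0$ be a smooth function with compact support in $(0,1)$ and with vanishing moments of orders $0,\dots,\lceil p\rceil-1$. Put
$$h^{-1}=\lceil n^{1/(2\alpha+2p+1)}\rceil,\qquad\zeta_i(x)=\zeta((x-1)/h-i),\quad0\le i<1/h.$$
For $\mathbf v\in\{0,1\}^{1/h}$, let $u_{\mathbf v}=h^\alpha\sum_iv_i\zeta_i$ and $f_{\mathbf v}=f_0+u_{\mathbf v}$. For large $n$, $f_{\mathbf v}$ is a density, is at least $f_0/2$, and equals $f_0$ on $[0,1]$.

Take an integer $r>\alpha/2$. Since $u_{\mathbf v}$ is supported in $[1,2]$, we have $\|u_{\mathbf v}\|\le Ch^\alpha$ and $\|\mathcal D^ru_{\mathbf v}\|\le Ch^{\alpha-2r}$. By Hölder's inequality,
$$\sum_j(2j+1)^\alpha a_j(u_{\mathbf v})^2\le\|u_{\mathbf v}\|^{2-\alpha/r}\,\|\mathcal D^ru_{\mathbf v}\|^{\alpha/r}\le C.$$
So $f_{\mathbf v}\in\mathcal F$.

For two neighbouring vertices, (6.11) applies with $\mathcal L\Delta=\pm h^\alpha(1+s)^{-p}\mathcal L\zeta_i$. The function $\Delta$ is supported in $[1,\infty)$, where $1/\omega(y)\le Ce^y$. On the line $\operatorname{Re}s=-1/2$, we have $|1+s|=|s|$ and
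$$|\mathcal L\zeta_i(s)|\le Ch|hs|^p(1+|hs|)^{-p-1}.$$
Plancherel's formula on this line gives $\chi^2\le Ch^{2\alpha+2p+1}\le C/n$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12): if the $\chi^2$ divergences between neighbouring $n$-sample laws are bounded, the minimax Hamming risk is at least a constant times the dimension. The dimension is $1/h$, and each coordinate contributes $h^{2\alpha+1}\|\zeta\|^2$ to the squared distance. The risk is thus at least $h^{2\alpha}/C$. $\square$

### 6.5. Proof of Corollary 3.3

The known-noise rate is the first term of $\psi_n(p)$, by Theorem 3.2 and by Proposition 2.3 with $\widehat\eta=\eta$. Part (i) follows by comparing the two exponents.

For (ii), take $\beta=(\alpha-1)/2$, which is not an integer. The second term of $\psi_n(p)$ then dominates, and its exponent is $(\alpha-1)/(\alpha+p)$. It remains to check that (A2) implies (A3) with a larger constant.

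Let $J=\lfloor\beta\rfloor$, so that $2J-\alpha=-1-2(\beta-J)\in(-3,-1)$. By (2.2) and the Cauchy-Schwarz inequality, the derivatives of $f$ up to order $J$ are bounded. Moreover, for $x\le1$,
$$|f^{(J)}(x)-f^{(J)}(0)|\le C\Big(\sum_j(1+j)^{2J-\alpha}\min\{1,(1+j)x\}^2\Big)^{1/2}\le Cx^{\beta-J}.$$
Taylor's formula gives (A3). $\square$

### 6.6. Proof of Theorem 4.1

Let $x_t^2=\log n/(n\mu(t))$. Choose a dyadic $t_*$ of order $(n/\log n)^{1/(2\beta+p+1)}$, large enough that the term $Ct^{-\beta}$ in (6.5) is at most $x_t$ for all $t\ge t_*$.

Let $\bar t$ be the smallest dyadic number with $n\mu(\bar t)\le\frac12\log^2n$. By Lemma 2.1, $n\mu(\bar t)\asymp\log^2n$. There are $O(\log n)$ dyadic numbers $t\in[t_*,\bar t]$, and they satisfy $x_t\le C(\log n)^{-1/2}$.

Let $\Omega$ be the event that $Z_t\le2c_N^{-1/2}x_t$ for all of them. By (6.7), $\mathbb P(\Omega^c)\le Cn^{-4}\log n$.

On $\Omega$, the ratios $\widehat\mu(t)/\mu(t)$ at these points lie in $(1/2,2)$. Hence $t_*\in\mathcal T$, $\mathcal T\subset[2,\bar t)$, and $\sigma_t/\sqrt2\le x_t\le\sqrt2\sigma_t$. Set $\kappa_0'=\sqrt2(2C_Nc_N^{-1/2}+1)$. By (6.5), the true $\eta$ belongs to $\mathcal C_t$ for every $t\in\mathcal T$ with $t\ge t_*$.

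It follows that $t'\le t_*$, so both $\eta$ and $\widehat\eta$ belong to $\mathcal C_{t_*}$. On $\Omega$ we thus have
$$|\widehat p-p|\le C\iota x_{t_*},\qquad|\widehat\tau-\tau|\le C(\log n)^\iota x_{t_*}.$$
Since $x_{t_*}^2\asymp(\log n/n)^{2\beta/(2\beta+p+1)}$, Proposition 2.3 gives the result. $\square$

### 6.7. Proof of Theorem 4.2

The argument follows the constrained risk method of Brown and Low (1996). Use Step 4 of Section 6.4 with $q>\max(\beta,\beta')$. For large $L$, the density $f_0$ then belongs to $\mathcal F(\alpha',\beta',L,0)$, so that $\mathcal R_0=O(n^{-\gamma})$.

Take $t=(n/(a\log n))^{1/(2\beta+p+1)}$, with $a>0$ such that $C_1a<\gamma-2\beta/(2\beta+p+1)$. By (6.15), $e^{n\chi^2}\le n^{C_1a}$. In view of (6.14), the first alternative in (6.16) is impossible for large $n$. Hence $\mathcal R_1\ge d^2/8$, and (6.14) gives the announced bound. $\square$

## Appendix A. Talagrand's inequality

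We use the following special case of Theorem A.1 in Comte and Dion (2017).

**Theorem A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d., let $\mathcal G$ be a countable class of measurable functions, and let $\nu_n(u)=n^{-1}\sum_i(u(Y_i)-\mathbb Eu(Y_i))$. Suppose that $\sup_{\mathcal G}\|u\|_\infty\le\mathsf M$, $\mathbb E\sup_{\mathcal G}|\nu_n(u)|\le\mathsf H$ and $\sup_{\mathcal G}\mathrm{Var}\,u(Y_1)\le\mathsf v$. Then, for a numerical constant $C$,*
$$\mathbb E\Big(\sup_{\mathcal G}\nu_n(u)^2-6\mathsf H^2\Big)_+\le C\Big(\frac{\mathsf v}ne^{-n\mathsf H^2/(C\mathsf v)}+\frac{\mathsf M^2}{n^2}e^{-n\mathsf H/(C\mathsf M)}\Big).$$
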